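\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\pp}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}

\begin{document}
\title[The $p$-Bures--Wasserstein distance]{The $p$-Bures--Wasserstein distance
via a block Hausdorff--Young inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sra, and independently Vuong and Osaka, showed that
$D_p(A,B)=(\tr A^p+\tr B^p-2\|A^{1/2}B^{1/2}\|_p^p)^{1/2}$ is a metric on
positive semidefinite matrices for $1\le p\le2$, and settled the
Lin--van den Driessche conjecture on $3\times3$ block matrices. Both proofs
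pass through Carlen--Lieb convexity. We give a short proof of both results
that does not. It rests on a Hausdorff--Young inequality for block matrices,
and needs only the Cauchy--Schwarz inequality, the scalar AM--GM inequality,
and one application of the scalar three-lines theorem.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Throughout, $1\le p\le 2$ and $t:=p/2$. The set of complex positive
semidefinite $n\times n$ matrices is $\pp_n$, and $\|X\|_p^p:=\tr|X|^p$, where
$|X|:=(X^*X)^{1/2}$. The \emph{affinity} and the
\emph{$p$-Bures--Wasserstein distance} of $A,B\in\pp_n$ are
\begin{align}
  \Phi_p(A,B)&:=\|A^{1/2}B^{1/2}\|_p^p=\tr\bigl(A^{1/2}BA^{1/2}\bigr)^t,
  \label{eq:affinity}\\
  D_p(A,B)&:=\bigl(\tr A^p+\tr B^p-2\Phi_p(A,B)\bigr)^{1/2}.
  \label{eq:distance}
\end{align}
This family joins the Bures--Wasserstein metric $D_1$ \citep{bjl} to the
Hilbert--Schmidt metric $D_2$. Whether the intermediate members are metrics was
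asked, in another parametrization, by \citet[Problem~2]{km}. The answer is due
to \citet{sra} and, independently, to \citet{vo}.

\begin{theorem}[$p$-Bures--Wasserstein metric]\label{thm:main}
If $1\le p\le2$, then $D_p$ is a metric on $\pp_n$. In particular, any
$A,B,C\in\pp_n$ satisfy
\begin{equation}\label{eq:triangle}
  D_p(A,C)\le D_p(A,B)+D_p(B,C).
\end{equation}
\end{theorem}

Our aim is a simpler proof. Its one tool bounds a block matrix that has been
rescaled by the column sums of the $p$th powers of its blocks.

\begin{theorem}[Block Hausdorff--Young inequality]\label{thm:hy}
Let $1\le p\le 2$, and let $H=[H_{ij}]_{i,j=1}^m$ be Hermitian, with square
diagonal blocks. Put
\begin{equation}\label{eq:weight}
  R_j:=\sum_{i=1}^m|H_{ij}|^p,\qquad R:=R_1\oplus\dots\oplus R_m,
\end{equation}
and assume that $R$ is invertible. Then every $W\succeq0$ of the same size as
$H$ satisfies
\begin{equation}\label{eq:hy}
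  \bigl|\tr\bigl(W\,R^{1/2-1/p}HR^{1/2-1/p}\bigr)\bigr|
  \le(\tr W^p)^{1/p}(\tr R)^{1-1/p}.
\end{equation}
\end{theorem}

Both endpoint cases are instances of Cauchy--Schwarz, and the three-lines
theorem gives the rest.

\medskip\noindent\emph{\textbf{LvD conjecture.}}
The argument shows that the affinities of any three matrices form a Gram
matrix. It therefore also proves Conjecture~5.1 of \citet{lvd}, which was
settled in the same two papers.

\begin{theorem}[LvD conjecture]\label{thm:lvd}
Let $1\le p\le2$. If $\mathbf H=[H_{ij}]_{i,j=1}^3$ is positive semidefinite,
with square diagonal blocks of any sizes, then
$\bigl[\|H_{ij}\|_p^p\bigr]_{i,j=1}^3$ is positive semidefinite.
\end{theorem}

Earlier, \citet{drury} had treated $p=1$ (see also \citealp{lz}), and
\citet{mw} had treated $p=2$.

The two existing proofs have a common core, the theorem of \citet{cl} that
$P\mapsto\|P^{1/p}L\|_p^p$ is convex, or equivalently subadditive, on $\pp_n$.
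Sra's partition inequality is this subadditivity after a change of the variable
$L$. He proves it by interpolating $\ell_p$-sums of Schatten classes, applies it
at a constrained maximizer, and reaches the cone through angles on a sphere.
Vuong and Osaka, who work in finite tracial von Neumann algebras, have the more
direct deduction: they apply the convexity twice to an explicit auxiliary
operator and use the noncommutative H\"older inequality. The weight of their
proof lies in the convexity itself. They obtain it from operator convexity of
$x^{2/p}$, the operator Jensen inequality, Ando's joint convexity theorem, and a
variational formula.

The proof below bypasses this core. It uses no operator convexity or
monotonicity, no interpolation spaces, and no maximizer. It does not even use
the H\"older or triangle inequality for $\|\cdot\|_p$. One complex-analytic
step remains, the three-lines theorem for a finite sum of exponentials.

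Several ingredients are borrowed. Raising each block to a complex power, in
order to pass from a Hilbert--Schmidt identity to Schur's test, is the method of
\citet{russo} and \citet{fr} for integral kernels. \citet{cimw} applied it, with
scalar weights, to the same block matrix $[A_i^{1/2}A_j^{1/2}]$ that we use, in
their proof of Carbery's inequality. Our intermediate statement,
Proposition~\ref{prop:support}, is equivalent by scaling to
\citet[Proposition~2.3]{vo} and to \citet[Proposition~C.3]{sra}. The passage
from it to Theorem~\ref{thm:lvd} and to \eqref{eq:triangle} follows Vuong and
Osaka. Our contribution is the matrix weight \eqref{eq:weight} and the direct
proof of Proposition~\ref{prop:support} that it allows.

\subsection{Notation and elementary facts}\label{sec:notation}

The symbols $\succeq0$ and $\succ0$ mean positive semidefinite and positive
definite. If $W=\sum_l\lambda_lw_lw_l^*$ with $\lambda_l>0$ and orthonormal
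$w_l$, then $W^z:=\sum_l\lambda_l^zw_lw_l^*$ for complex $z$. By
\eqref{eq:affinity}, the affinity is continuous, symmetric and nonnegative, with
$\Phi_p(A,A)=\tr A^p$ and $\Phi_p(c^{1/t}A,B)=c\,\Phi_p(A,B)$ for $c\ge0$.

We need the standard tangent bound
\begin{equation}\label{eq:tangent}
  \tr M^t\le t\tr\bigl(MS^{1-1/t}\bigr)+(1-t)\tr S
  \qquad(M\succeq0,\ S\succ0),
\end{equation}
which also underlies the variational formula mentioned above. For scalars it is
AM--GM applied to $\mu^t=(\mu s^{1-1/t})^ts^{1-t}$. For matrices, take
orthonormal eigenbases $Me_k=\mu_ke_k$ and $Sg_l=s_lg_l$, multiply the scalar
inequality for $(\mu_k,s_l)$ by $|e_k^*g_l|^2$, and sum over $k$ and $l$.

We use Hadamard's three-lines theorem \citep[Theorem~12.8]{rudin} in the
following form. Let $f$ be entire and bounded on the strip
$\frac12\le\real z\le1$, and let $a,b>0$. If
\begin{equation}\label{eq:three-lines}
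  |f(z)|\le a^{\real z}\,b^{1-\real z}
\end{equation}
holds on the two edges of the strip, then it holds on the whole strip.

\section{The block Hausdorff--Young inequality}\label{sec:hy}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hy}}]
Assume $W\ne0$. Take a singular value decomposition of each block $H_{ij}$, and
extend its left and right singular vectors by zeros outside the $i$th and $j$th
block of coordinates, respectively. Listing the terms from all blocks together
gives
\[
  H=\sum_k\sigma_ku_kv_k^*,\qquad\sigma_k>0,
\]
where the matrices $u_kv_k^*$ are orthonormal for the Hilbert--Schmidt inner
product. Moreover,
\begin{equation}\label{eq:marginals}
  \sum_k\sigma_k^pv_kv_k^*=\bigoplus_j\sum_i|H_{ij}|^p=R,
  \qquad
  \sum_k\sigma_k^pu_ku_k^*=\bigoplus_i\sum_j|H_{ij}^*|^p=R,
\end{equation}
the last equality because $H_{ij}^*=H_{ji}$. Define
\[
  N(z):=R^{1/2-z}\Bigl(\sum_k\sigma_k^{pz}u_kv_k^*\Bigr)R^{1/2-z},
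  \qquad
  f(z):=\tr\bigl(W^{pz}N(z)\bigr).
\]
The function $f$ is a finite linear combination of exponentials $e^{cz}$ with
$c$ real, so it is entire and bounded on vertical strips. Inequality
\eqref{eq:hy} is \eqref{eq:three-lines} at $z=1/p$, with $a=\tr W^p$ and
$b=\tr R$. It suffices to check the two edges.

If $\real z=\frac12$, then $R^{1/2-z}$ is unitary. Orthonormality gives
$\|N(z)\|_2^2=\sum_k\sigma_k^p=\tr R$, and by Cauchy--Schwarz,
\[
  |f(z)|\le\|W^{pz}\|_2\,\|N(z)\|_2=(\tr W^p)^{1/2}(\tr R)^{1/2}.
\]

If $\real z=1$, take a unit vector $w$ and put $x:=R^{1/2-\bar z}w$ and
$y:=R^{1/2-z}w$, so that $x^*Rx=y^*Ry=1$. By Cauchy--Schwarz and
\eqref{eq:marginals},
\[
  |w^*N(z)w|\le\sum_k\sigma_k^p\,|x^*u_k|\,|v_k^*y|
  \le(x^*Rx)^{1/2}(y^*Ry)^{1/2}=1.
\]
Computing the trace in an eigenbasis of $W$ gives $|f(z)|\le\tr W^p$.
\end{proof}

\section{Proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 1.1}}
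\label{sec:main}

We bound each affinity by its tangent at $R_j$, and estimate the sum of the
tangents by Theorem~\ref{thm:hy}.

\subsection{The support inequality}

\begin{prop}[Support inequality]\label{prop:support}
For all $A_1,\dots,A_m,C\in\pp_n$,
\begin{equation}\label{eq:support}
  2\sum_{j=1}^m\Phi_p(A_j,C)\le\tr C^p+\sum_{i,j=1}^m\Phi_p(A_i,A_j).
\end{equation}
\end{prop}

\begin{proof}
By continuity, assume that every $A_j\succ0$. Let
$X:=[\,A_1^{1/2}\ \cdots\ A_m^{1/2}\,]$, and let $R$ be the weight
\eqref{eq:weight} of $H:=X^*X=[A_i^{1/2}A_j^{1/2}]$. Then $R\succ0$, and
$\tr R$ is the double sum in \eqref{eq:support}. For $Y:=XR^{1/2-1/p}$ we have
\[
  YY^*=\sum_jA_j^{1/2}R_j^{1-2/p}A_j^{1/2}\succ0,
  \qquad
  Y^*Y=R^{1/2-1/p}HR^{1/2-1/p}.
\]
Apply \eqref{eq:tangent} with $M=A_j^{1/2}CA_j^{1/2}$ and $S=R_j$, and sum over
$j$:
\begin{equation}\label{eq:step1}
  2\sum_j\Phi_p(A_j,C)\le p\tr(CYY^*)+(2-p)\tr R.
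\end{equation}
The polar factor $V:=(YY^*)^{-1/2}Y$ satisfies $VV^*=I$ and
$V(Y^*Y)V^*=YY^*$. Hence $W:=V^*CV$ has $\tr W^p=\tr C^p$ and
$\tr(WY^*Y)=\tr(CYY^*)$. By Theorem~\ref{thm:hy} and AM--GM,
\begin{equation}\label{eq:step2}
  p\tr(CYY^*)\le p\,(\tr C^p)^{1/p}(\tr R)^{1-1/p}\le\tr C^p+(p-1)\tr R.
\end{equation}
Substituting \eqref{eq:step2} into \eqref{eq:step1} gives \eqref{eq:support}.
\end{proof}

\subsection{The triangle inequality}

\begin{corr}[Three-point positivity]\label{cor:gram}
For all $A_1,A_2,A_3\in\pp_n$, the real symmetric matrix
$K:=[\Phi_p(A_i,A_j)]_{i,j=1}^3$ is positive semidefinite.
\end{corr}

\begin{proof}
We show that $c^{\mathsf T}Kc\ge0$ for $c\in\mathbb R^3$. Replacing $A_i$ by
$|c_i|^{1/t}A_i$ reduces this to $c\in\{\pm1\}^3$. If the three signs agree,
every term is nonnegative. Otherwise $c=\pm(1,1,-1)$ after relabeling, and the
claim is \eqref{eq:support} with $m=2$ and $C=A_3$.
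\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Corollary~\ref{cor:gram}, the affinity matrix of $A,B,C$ is the Gram matrix
of three vectors $\xi_A,\xi_B,\xi_C\in\mathbb R^3$. Definition
\eqref{eq:distance} then reads $D_p(A,B)=\|\xi_A-\xi_B\|$, and likewise for the
other pairs. So $D_p$ is well defined and symmetric, and \eqref{eq:triangle} is
the triangle inequality in $\mathbb R^3$.

Clearly $D_p(A,A)=0$. Conversely, if $D_p(A,B)=0$, then $\xi_A=\xi_B$ for every
choice of $C$, so $\Phi_p(C,A)=\Phi_p(C,B)$. For $C=xx^*$ with $x$ a unit
vector, this says $(x^*Ax)^t=(x^*Bx)^t$. Hence $A=B$.
\end{proof}

\begin{rmk}[The choice of weight]
When all the matrices commute, the two sides of \eqref{eq:support} differ by
$\|C^t-\sum_iA_i^t\|_2^2$. In the case of equality,
$(A_j^{1/2}CA_j^{1/2})^t=\sum_i(A_j^{1/2}A_iA_j^{1/2})^t=R_j$. Since
\eqref{eq:tangent} is exact at $S=M^t$, this suggests the choice $S=R_j$, which
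makes sense without commutativity and does not depend on $C$.
\end{rmk}

\section{The LvD conjecture}\label{sec:lvd}

As in both earlier proofs, the block statement is Corollary~\ref{cor:gram} in
other notation.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lvd}}]
Let $X_1,X_2,X_3$ be the block columns of $\mathbf H^{1/2}$, so that
$H_{ij}=X_i^*X_j$, and put $A_i:=X_iX_i^*$. For any $L$ of compatible size,
$|X_i^*L|=(L^*A_iL)^{1/2}=|A_i^{1/2}L|$. We use this twice, taking an adjoint in
between:
\[
  \|H_{ij}\|_p=\|A_i^{1/2}X_j\|_p=\|X_j^*A_i^{1/2}\|_p
  =\|A_j^{1/2}A_i^{1/2}\|_p.
\]
Thus $\|H_{ij}\|_p^p=\Phi_p(A_i,A_j)$, and Corollary~\ref{cor:gram} applies.
\end{proof}

\begin{rmk}[The range of $p$ and the number of blocks]
The hypothesis $1\le p\le2$ places $1/p$ in the strip of Section~\ref{sec:hy},
and gives the two uses of AM--GM nonnegative weights. The number three enters
only in Corollary~\ref{cor:gram}, where one sign must stand alone unless all
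agree. For $n\ge2$, inequality \eqref{eq:triangle} is false when $p>2$, and the
four-point analogue of Corollary~\ref{cor:gram} is false when $1\le p<2$
\citep[Theorem~1.3(ii) and Remark~2.4]{vo}.
\end{rmk}

\section*{AI usage}
The proof was found, and this paper written, by an AI system (Anthropic's
Claude).

\end{document}
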